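# A SHORT PROOF OF CONVERGENCE FOR THE ADAPTIVE CONTROL OF A SINGLE-SERVER NETWORK WITH RANDOM ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single server attends $K$ discrete-time queues with i.i.d. batch arrivals, random routing and traffic coefficient less than one. In each slot, a coin decides which of two non-idling stationary policies is used. The bias of the coin is adjusted by a projected Robbins–Monro scheme in order to bring a long-run average cost to a value lying strictly between the costs of the two policies. Makowski and Shwartz proved that the bias converges a.s. when the average cost is strictly monotone in the bias, the cost per slot has polynomial growth of degree $\delta$, and the arrivals and the initial state have $2\delta+3$ moments.

An elementary and self-contained proof of this theorem is given here, for which $2\delta+2$ moments suffice. It consists of a supermartingale bound on the busy cycle, a coupling over one cycle, and a last-exit argument. Neither the Poisson equation nor the ODE method is needed. The same estimates give the convergence of the average cost under the adaptive policy.

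**Keywords:** stochastic approximations, adaptive control, Klimov model, busy cycles, coupling.

## 1. INTRODUCTION

### 1.1 Stochastic approximations with controlled noise

Consider a recursion of the form

$$\eta(n+1)=\Big[\eta(n)+a_{n+1}\big(V-c(X(n+1))\big)\Big]_0^1 \qquad n=0,1,\ldots \tag{1.1}$$

where $[y]_0^1:=\max\{0,\min\{y,1\}\}$, and where the transition from $X(n)$ to $X(n+1)$ is governed by the current iterate $\eta(n)$. Because of this feedback, the noise is neither stationary nor a martingale difference. The standard remedy, due to Metivier and Priouret [13], is to decompose the noise by means of a Poisson equation, and then to pass to a limiting ODE through the lemma of Kushner and Clark [8]. On an infinite state space, most of the effort goes into the regularity of the solution to the Poisson equation. Carè et al. [3] have streamlined that step, and Che, Dong and Tong [4] obtain bounds in the mean without it. Both works assume geometric ergodicity conditions, whereas only polynomial moments are available below.

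A second line of work cuts the trajectory into regenerative cycles. It has been applied to queues by Fu [6], Chong and Ramadge [5], L'Ecuyer and Glynn [9], and Ravner and Snitkovsky [15]. The closest precedent for the present argument is the analysis by Marbach and Tsitsiklis [12] of a gradient scheme which is updated at every step. They add up the updates over a cycle and compare the sum with that of a chain whose parameter is frozen. Their state space is finite, and their step sizes obey an additional regularity condition.

### 1.2 The queueing problem

The system studied here is a discrete-time version of Klimov's model [7]. In the absence of routing, Nain and Ross [14] showed that a constrained scheduling problem is solved by tossing a coin between two priority rules. The correct bias is hard to compute, and this led Makowski and Shwartz [10] to estimate it on line by (1.1).

The main result of [10], Theorem 4.1 there, is the a.s. convergence of these estimates. Its proof starts from the recurrence results of a companion report [11]. The renewal theorem turns them into moment bounds which are uniform in time. Lipschitz continuity for the Poisson equation is then obtained by differentiating path probabilities. Finally, the noise is split into three series and the ODE method is invoked.

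### 1.3 Overview of the paper

All of these stages are replaced here by two short lemmas and a direct argument. The model is described in Section 2, and the results are stated in Section 3. Section 4 bounds the moments of a busy cycle. Section 5 shows that the mean cost of a cycle changes little when the bias is frozen. Convergence of the bias is proved in Section 6, and that of the cost in Section 7.

The main saving, also in comparison with [12], is that the errors caused by freezing the bias and the step size are never shown to be summable. At a positive distance from the root, the mean displacement over a cycle has a definite sign, and small errors cannot reverse it. Mere continuity in the bias is therefore enough. This is also why one moment can be spared.

The individual devices have known sources. The bound on the queue size by the time left until the system empties is taken from [10], where the workload function also appears. The supermartingale of Lemma 4.1 is of the type used by Aspandiiarov, Iasnogorodski and Menshikov [1]. Coupling an adaptive chain to a frozen one is familiar from Roberts and Rosenthal [16], and the last-exit argument goes back to Blum [2]. No result from these papers is used. The only limit theorems required, beyond those of integration theory, are the a.s. convergence of $L^2$-bounded martingales and the strong law for Markov chains, which is recalled in Section 5.2.

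## 2. THE MODEL

Vectors are columns, a prime denotes transposition, and $|x|:=\sum_i|x_i|$. The unit vectors of $\mathbb R^K$ are $e^1,\ldots,e^K$, and $e^0:=0$. The indicator of an event is written $1[\cdot]$, and $y^+:=\max\{y,0\}$.

### 2.1 The dynamics

The $\mathbb N^K$-valued rv $X(n)$ lists the queue sizes at time $n$. In the slot $[n,n+1)$, the server attends queue $U(n)$ and a batch $A(n)$ in $\mathbb N^K$ arrives. The binary rv $B_i(n)$ indicates whether a service at queue $i$ would be completed. The rv $R_i(n)$ in $\{0,1,\ldots,K\}$ gives the destination of that customer, with $0$ standing for departure. Thus, on the event $[U(n)=i]$,

$$X(n+1)=X(n)+A(n)+1[X_i(n)\neq0]\,B_i(n)\big(e^{R_i(n)}-e^i\big). \tag{2.1}$$

Let $\mathcal F_n$ be the $\sigma$-field generated by $X(0)$ and by $U(m),A(m),B(m),R(m)$, $m<n$.

### 2.2 The probabilistic assumptions

A policy $\pi$ specifies, for each $n$, a distribution $\pi_n$ on $\{1,\ldots,K\}$ as a function of this history. It induces a probability measure $P^\pi$, with expectation $E^\pi$, such that:

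**(R1):** The distribution of $X(0)$ is given and does not depend on $\pi$.

**(R2):** The rvs $A(n)$, $B_i(n)$, $R_i(n)$, $1\le i\le K$, are independent of one another and of $\mathcal F_n\vee\sigma\{U(n)\}$, and their distributions depend on neither $n$ nor $\pi$. The batch $A(n)$ has mean $\lambda$, while $P^\pi[B_i(n)=1]=\mu_i>0$ and $P^\pi[R_i(n)=j]=p_{ij}$. With $P:=(p_{ij},\,1\le i,j\le K)$, the matrix $I-P$ is invertible.

**(R3):** Given $\mathcal F_n$, the rv $U(n)$ has distribution $\pi_n$.

A subscript, as in $E^\pi_x$, indicates that the system is started in state $x$. Set

$$z:=(I-P)^{-1}(\mu_1^{-1},\ldots,\mu_K^{-1})' \qquad\text{and}\qquad \rho:=\lambda'z. \tag{2.2}$$

The vector $z$ is non-negative, since $(I-P)^{-1}=\lim_{s\uparrow1}\sum_m s^mP^m$. The quantity $z'x$ is the mean work present in state $x$, and $\rho$ is the traffic coefficient. A policy is *non-idling* if it selects a non-empty queue whenever there is one.

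## 3. PROBLEM FORMULATION

### 3.1 The adaptive policy

For a mapping $d:\mathbb N^K\to\mathbb R$, write

$$J_d(\pi):=\limsup_n E^\pi\Big[\frac1{n+1}\sum_{m=0}^n d(X(m))\Big].$$

Fix a cost $c:\mathbb N^K\to\mathbb R$ and a target value $V$, and abbreviate $J_c$ to $J$. Given two Markov stationary policies $\overline g$ and $\underline g$, possibly randomized, set $f^u:=u\overline g+(1-u)\underline g$, and write $E^u$ for $E^{f^u}$. The bias being sought is a solution $\eta^*$ of

$$J(f^u)=V,\qquad 0\le u\le1. \tag{3.1}$$

The adaptive policy $\alpha$ is given by

$$\alpha_n:=\eta(n)\overline g+(1-\eta(n))\underline g \qquad n=0,1,\ldots \tag{3.2}$$

where the iterates are generated by (1.1) from an arbitrary $\eta(0)$ in $[0,1]$, with step sizes such that

$$0<a_n\downarrow0,\qquad \sum_n a_n=\infty,\qquad \sum_n a_n^2<\infty. \tag{3.3}$$

### 3.2 The results

The remaining assumptions are numbered as in [10], with $\gamma$ and $\delta$ positive integers.

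**(R4):** The rvs $|X(0)|$ and $|A(0)|$ have finite moments of order $\gamma$.

**(R5):** The cost $c$ is *of order $\delta$*, i.e., $|c(x)|\le L(1+|x|^\delta)$ on $\mathbb N^K$ for some constant $L$.

**(R6):** The policies $\overline g$ and $\underline g$ are non-idling, and $J(\underline g)<V<J(\overline g)$.

**Theorem 3.1.** *Let* **(R1)–(R6)** *hold with $\rho<1$ and $2\delta+2\le\gamma$. If $u\to J(f^u)$ is strictly monotone, then (3.1) has exactly one solution $\eta^*$, and*

$$\lim_n\eta(n)=\eta^*\qquad P^\alpha\text{-a.s.} \tag{3.4}$$

*More generally, (3.4) holds if monotonicity is replaced by the assumption that (3.1) has exactly one solution.*

This contains Theorem 4.1 of [10], which requires $2\delta+3\le\gamma$.

**Theorem 3.2.** *Let* **(R1)–(R6)** *hold with $\rho<1$ and $\delta+2\le\gamma$. Suppose that, under $P^\alpha$, the iterates converge in probability to a solution $\eta^*$ of (3.1). Then, for every mapping $d$ of order $\delta'$ with $\delta'+2\le\gamma$,*

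$$\lim_n\frac1{n+1}\sum_{m=0}^n d(X(m))=J_d(f^{\eta^*})\qquad\text{in }L^1(P^\alpha). \tag{3.5}$$

*In particular, $J_d(\alpha)=J_d(f^{\eta^*})$ and $J(\alpha)=V$.*

This is Theorem 4.2 of [10]. For positive integer exponents, conditions (4.10) and (4.14) there amount to $\delta+2\le\gamma$ and $\delta'+2\le\gamma$.

From now on, **(R1)–(R6)** are in force with $\rho<1$ and $\delta+2\le\gamma$, so that

$$p:=\frac{\gamma}{\delta+1}>1 .$$

The symbol $\varphi$ denotes a mapping of order $\delta$, to be chosen in each proof. The letter $C$ denotes finite constants which may depend on the data and on $\varphi$, but not on the policy, the bias, the starting state $x$ or any time index.

## 4. MOMENT ESTIMATES

### 4.1 The time to empty

Let $T:=\inf\{n\ge1:X(n)=0\}$.

**Lemma 4.1.** *For every non-idling policy $\pi$ and every $x$ in $\mathbb N^K$,*

$$E^\pi_x[T^\gamma]\le C(1+|x|^\gamma).$$

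**Proof:** Set $\beta:=(1-\rho)/2$ and

$$Y(n):=y_0+\beta n+z'X(n),\qquad \Delta(n):=Y(n+1)-Y(n),$$

where $y_0\ge1$ is chosen below. The increment $\Delta(n)$ does not involve $y_0$, and $|\Delta(n)|\le C(1+|A(n)|)$.

When a non-empty queue $i$ is attended, (2.1)–(2.2) show that the mean change in $z'X$ is $\lambda'z-\mu_i(z_i-(Pz)_i)=\rho-1$. Hence $E^\pi_x[\Delta(n)\mid\mathcal F_n]=-\beta$ on $[X(n)\ne0]$.

For $y\ge1$ and $y+\Delta\ge0$, Taylor's formula and the bound $y+|\Delta|\le y(1+|\Delta|)$ give

$$(y+\Delta)^\gamma\le y^\gamma+\gamma y^{\gamma-1}\Delta+\gamma^2y^{\gamma-2}(1+|\Delta|)^\gamma .$$

By **(R4)**, there is therefore a constant $C_1$, independent of $y_0$, such that

$$E^\pi_x[Y(n+1)^\gamma\mid\mathcal F_n]\le Y(n)^\gamma+Y(n)^{\gamma-2}\big(C_1-\gamma\beta Y(n)\big)\qquad\text{on }[X(n)\neq0].$$

Take $y_0:=\max\{1,C_1/(\gamma\beta)\}$, so that the last term is non-positive. Since $X(n)\ne0$ for $1\le n<T$, the rvs $\{Y(n\wedge T)^\gamma,\ n=1,2,\ldots\}$ form a supermartingale. Consequently,

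$$\beta^\gamma E^\pi_x[(n\wedge T)^\gamma]\le E^\pi_x[Y(n\wedge T)^\gamma]\le E^\pi_x[Y(1)^\gamma]\le C(1+|x|^\gamma),$$

and it remains to let $n$ go to infinity. ■

### 4.2 Busy cycles

Set $\tau_0:=0$ and $\tau_{k+1}:=\inf\{n>\tau_k:X(n)=0\}$, and note that $\tau_k\ge k$. The $k^{th}$ *cycle* is the set $I_k:=\{\tau_k+1,\ldots,\tau_{k+1}\}$, of length $T_k:=\tau_{k+1}-\tau_k$. Write $\mathcal G_k:=\mathcal F_{\tau_k}$.

Suppose that a non-idling policy is used. Given $\mathcal G_k$, **(R2)–(R3)** show that the process from time $\tau_k$ on is again the system of Section 2 under a non-idling policy. For $k\geq1$, it starts empty. By Lemma 4.1 and **(R4)**, all the $\tau_k$ are therefore a.s. finite, with $E^\pi[T_0^\gamma]\le C$ and $E^\pi[T_k^\gamma\mid\mathcal G_k]\le C$ for $k\ge1$.

Define

$$S_k:=\sum_{n\in I_k}\varphi(X(n))\qquad\text{and}\qquad W_k:=\sum_{n\in I_k}\Big(|\varphi(X(n))|+|V-c(X(n))|\Big).$$

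At most one customer departs per slot, and the system is empty at time $\tau_{k+1}$. Hence $|X(n)|\le T_k$ on $I_k$, so that $|S_k|\le W_k\le CT_k^{\delta+1}$. Since $p(\delta+1)=\gamma$ and $\delta+2\le\gamma$, it follows that

$$E^\pi[W_0^p]\le C,\qquad E^\pi[W_k^p\mid\mathcal G_k]\le C,\qquad E^\pi[T_kW_k\mid\mathcal G_k]\le C. \qquad k=1,2,\ldots \tag{4.1}$$

The first bound also holds with $E_0^\pi$ in place of $E^\pi$.

Under $\alpha$, let $\theta_k:=\eta(\tau_k)$. By (1.1), $|\eta(n)-\eta(n-1)|\le a_n|V-c(X(n))|$, and $a_n\le a_k$ on $I_k$. Therefore

$$|\eta(n)-\theta_k|\le a_kW_k,\quad \tau_k\le n\le\tau_{k+1}. \qquad k=1,2,\ldots \tag{4.2}$$

## 5. ON FREEZING THE BIAS

### 5.1 A coupling

Let $\Phi(u):=E^u_0[S_0]$ be the mean sum of $\varphi$ over a cycle which starts empty and is run with the constant bias $u$. Call $\pi$ a *mixture* if $\pi_n=\zeta(n)\overline g+(1-\zeta(n))\underline g$, where each $\zeta(n)$ is a $[0,1]$-valued function of $X(0),\ldots,X(n)$. Mixtures are non-idling by **(R6)**.

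**Lemma 5.1.** *For every mixture $\pi$ and every $u$ in $[0,1]$,*

$$\big|E^\pi_0[S_0]-\Phi(u)\big|\le C\Big(E^\pi_0\Big[\sum_{n=0}^{T-1}|\zeta(n)-u|\Big]\Big)^{1-1/p}.$$

**Proof:** On an auxiliary space with probability $\hat P$, let $\{\xi(n),\omega(n),\ n=0,1,\ldots\}$ be independent rvs, uniform on $[0,1]$. Represent one transition from $x$ under $\overline g$ as $\overline F(x,\omega(n))$, and one under $\underline g$ as $\underline F(x,\omega(n))$. Construct $X$ from $X(0)=0$ by applying $\overline F$ at time $n$ if $\xi(n)\le\zeta(n)$, and $\underline F$ otherwise. Construct $\tilde X$ from the same rvs, with $u$ in place of $\zeta(n)$. These processes have the laws induced by $\pi$ and $f^u$, respectively.

Let $D$ be the event that $\xi(n)$ falls between $\zeta(n)$ and $u$ for some $n<T$, where $T$ refers to $X$. Outside $D$, the two processes agree up to and including time $T$, so that their cycle sums $S_0$ and $\tilde S_0$ coincide. Hölder's inequality and (4.1) give

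$$\big|\hat E[S_0-\tilde S_0]\big|\le\hat E\big[(|S_0|+|\tilde S_0|)1[D]\big]\le C\,\hat P[D]^{1-1/p}.$$

Both $\zeta(n)$ and the event $[n<T]$ are determined by $X(0),\ldots,X(n)$, of which $\xi(n)$ is independent. Hence $\hat P[D]\le\sum_n\hat E\big[1[n<T]\,|\zeta(n)-u|\big]$. ■

### 5.2 Corollaries

**Corollary 5.2.** *Under the adaptive policy,*

$$\big|E^\alpha[S_k\mid\mathcal G_k]-\Phi(\theta_k)\big|\le Ca_k^{1-1/p}. \qquad k=1,2,\ldots \tag{5.1}$$

**Proof:** Given $\mathcal G_k$, the system starts empty at time $\tau_k$ and is run by the mixture with $\zeta(n)=\eta(\tau_k+n)$. Apply Lemma 5.1 with $u=\theta_k$. By (4.2), the sum appearing there is at most $a_kT_kW_k$, whose conditional mean is at most $Ca_k$ by (4.1). ■

**Corollary 5.3.** *The upper limit defining $J_\varphi(f^u)$ is a limit, and*

$$J_\varphi(f^u)=\frac{\Phi(u)}{E^u_0[T]},\qquad 0\le u\le1. \tag{5.2}$$

*Both $\Phi$ and $u\to J_\varphi(f^u)$ are continuous on $[0,1]$.*

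**Proof:** The strong law for Markov chains states the following. If a chain reaches state $0$ a.s., and if $T$ and $\sum_{n=1}^T|\varphi(X(n))|$ have finite means when it starts from $0$, then $n^{-1}\sum_{m=1}^n\varphi(X(m))$ converges a.s. to $E_0[\sum_{m=1}^T\varphi(X(m))]/E_0[T]$.

By Section 4, this applies under $f^u$. The averages are dominated by $n^{-1}\sum_{k<n}W_k$, and are thus bounded in $L^p$ by (4.1). As $p>1$, their means converge as well. The term $\varphi(X(0))$ is integrable by **(R4)**, and (5.2) follows.

Lemma 5.1 with $\zeta(n)\equiv v$, together with Lemma 4.1, gives $|\Phi(v)-\Phi(u)|\le C|v-u|^{1-1/p}$. The choice $\varphi\equiv1$ shows that the denominator in (5.2), which is at least $1$, is also continuous. ■

## 6. CONVERGENCE OF THE ITERATES

### 6.1 A proof of Theorem 3.1

Here $p\ge2$, so that $E^\alpha[W_k^2\mid\mathcal G_k]\le C$ for $k\geq 1$. By Corollary 5.3 and **(R6)**, equation (3.1) has a solution $\eta^*$ in $(0,1)$, and strict monotonicity makes it unique. Whenever it is unique, continuity and **(R6)** force $J(f^v)>V$ for all $v>\eta^*$.

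It suffices to prove, for each fixed $u$ in $(\eta^*,1)$, that

$$\limsup_n\eta(n)\le u\qquad P^\alpha\text{-a.s.} \tag{6.1}$$

Indeed, letting $u$ decrease to $\eta^*$ along a sequence gives $\limsup_n\eta(n)\le\eta^*$ a.s. The substitution $(\eta,c,V,\overline g,\underline g)\to(1-\eta,-c,-V,\underline g,\overline g)$ preserves the recursion and the hypotheses, and so yields $\liminf_n\eta(n)\ge\eta^*$ a.s.

Choose $\kappa>0$ such that $J(f^v)\ge V+2\kappa$ on $[u,1]$, and take $\varphi:=V+\kappa-c$. Since $T\ge1$, (5.2) implies

$$\Phi(v)\le-\kappa,\qquad u\le v\le1. \tag{6.2}$$

The proof of (6.1) has three steps.

**Step 1 (the drift over a cycle):** For $k\geq1$, the rv $b_k:=a_{\tau_k}$ is $\mathcal G_k$-measurable, and $b_{k+1}\le a_n\le b_k\le a_k$ on $I_k$. For $N>0$, set $Z_k:=S_k+(W_k-N)^+$. Then

$$\sum_{n\in I_k}a_n\varphi(X(n))\le b_kS_k+(b_k-b_{k+1})W_k\le b_kZ_k+N(b_k-b_{k+1}). \tag{6.3}$$

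Because $(W_k-N)^+\le W_k^2/N$, it follows from (5.1) and (6.2) that

$$E^\alpha[Z_k\mid\mathcal G_k]\le-\kappa+Ca_k^{1-1/p}+C/N\qquad\text{on }[\theta_k\ge u],$$

with $C$ independent of $N$. Fix $N$ and $k_0$ so that the right side is negative for all $k\ge k_0$, and define

$$\varepsilon_k:=b_k\big(Z_k-E^\alpha[Z_k\mid\mathcal G_k]\big)+N(b_k-b_{k+1}).$$

For $k\ge k_0$, (6.3) now gives

$$\sum_{n\in I_k}a_n\big(V-c(X(n))\big)\le\varepsilon_k-\kappa\sum_{n\in I_k}a_n\qquad\text{a.s. on }[\theta_k\ge u]. \tag{6.4}$$

**Step 2 (the noise):** By (3.3),

$$E^\alpha\Big[\sum_{k\ge1}a_k^2W_k^2\Big]\le C\sum_{k\ge1}a_k^2<\infty.$$

The rv $Z_k$ is $\mathcal G_{k+1}$-measurable and $|b_kZ_k|\le2a_kW_k$. The first terms of the $\varepsilon_k$ are therefore the increments of an $L^2$-bounded martingale, while the second terms telescope. Consequently,

$$\lim_k a_kW_k=0\quad\text{and}\quad\sum_k\varepsilon_k\ \text{converges}\qquad P^\alpha\text{-a.s.} \tag{6.5}$$

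**Step 3 (the last exit):** Fix a sample path on which (6.4) and (6.5) hold. For all large $k$, $a_kW_k<u$. If in addition $\theta_k\ge u$, then $\eta(n)>0$ throughout $I_k$ by (4.2), so the projection in (1.1) can only lower the iterates during that cycle. By (6.4), for all large $k$,

$$\theta_k\ge u\quad\text{implies}\quad\theta_{k+1}\le\theta_k+\varepsilon_k-\kappa\sum_{n\in I_k}a_n. \tag{6.6}$$

If $\theta_k\ge u$ held for all large $k$, then (6.6) and $\sum_na_n=\infty$ would drive $\theta_k$ to $-\infty$. Hence $\theta_j<u$ for infinitely many $j$. For large $\ell$, let $j=j(\ell)$ be the last such index before $\ell$, so that $j(\ell)\to\infty$. Applying (4.2) to cycle $j$ and (6.6) to the cycles which follow it gives

$$\theta_\ell\le u+a_jW_j+\sum_{j<k<\ell}\varepsilon_k .$$

By (6.5), the right side tends to $u$ as $\ell\to\infty$. Since $\eta(n)\le\theta_\ell+a_\ell W_\ell$ on $I_\ell$, (6.1) follows. ■

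### 6.2 A more general model

The queueing structure served only to provide the moment bounds of Section 4. Let $\overline g$ and $\underline g$ now stand for any two transition matrices on a countable set with a distinguished state $0$, and define mixtures and $\alpha$ as before. Consider the following conditions.

**(G1):** Under $\alpha$, the state $0$ is reached a.s.

**(G2):** The quantity $E^\pi_0\big[\big(\sum_{n=1}^T(1+|c(X(n))|)\big)^2\big]$ is bounded over all mixtures $\pi$.

**Theorem 3.1bis.** *Assume* **(G1)–(G2)** *and (3.3), and define $J(f^u)$ as the ratio in (5.2) with $\varphi=c$. If $J(f^0)<V<J(f^1)$ and (3.1) has exactly one solution $\eta^*$, then (3.4) holds.*

**Proof:** Let $\varphi$ be a linear combination of $1$ and $c$. For cycles which start from $0$, **(G2)** gives the bounds (4.1) with $p=2$. Lemma 5.1, Corollary 5.2, the continuity part of Corollary 5.3 and Section 6.1 involve only such cycles, and apply unchanged. ■

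## 7. CONVERGENCE OF THE COST

**Proof of Theorem 3.2:** After replacing $\delta$ by $\max\{\delta,\delta'\}$, both $c$ and $d$ are of order $\delta$, and still $\delta+2\le\gamma$. Take $\varphi:=d-J_d(f^{\eta^*})$, so that $\Phi(\eta^*)=0$ by (5.2). As $\varphi(X(0))$ is integrable, it is enough to show that

$$E^\alpha\Big[\Big|\sum_{m=1}^n\varphi(X(m))\Big|\Big]=o(n). \tag{7.1}$$

The cycles with $\tau_k<n$ have indices $k<n$ and cover $\{1,\ldots,n\}$. Only the last of them can extend beyond $n$. Set

$$M_n:=\sum_{k=1}^{n-1}1[\tau_k<n]\big(S_k-E^\alpha[S_k\mid\mathcal G_k]\big).$$

Bound the initial cycle and the excess of the last cycle by their respective $W_k$, and apply (5.1). Since the times $\tau_k$ are distinct, this gives

$$\Big|\sum_{m=1}^n\varphi(X(m))\Big|\le2\max_{0\le k<n}W_k+C\sum_{k=1}^{n-1}a_k^{1-1/p}+\sum_{m=0}^{n-1}|\Phi(\eta(m))|+|M_n|. \tag{7.2}$$

By (4.1), the first term has mean at most $2\big(\sum_{k<n}E^\alpha[W_k^p]\big)^{1/p}\le Cn^{1/p}$. The second term is $o(n)$ because $a_k\to0$. The third has mean $o(n)$ by bounded convergence, since $\Phi$ is continuous on $[0,1]$, $\Phi(\eta^*)=0$, and $\eta(m)\to\eta^*$ in probability.

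For the last term, note that $[\tau_k<n]$ belongs to $\mathcal G_k$, and split $S_k$ into $S_k1[|S_k|\le N]$ and $S_k1[|S_k|>N]$. After centering, the first parts contribute orthogonal rvs with second moments at most $N^2$. The second parts have absolute means at most $CN^{1-p}$ by (4.1). Therefore

$$E^\alpha[|M_n|]\le N\sqrt n+CnN^{1-p},$$

which is $o(n)$ for $N=n^{1/4}$. This proves (7.1), and hence (3.5). ■

## REFERENCES

[1] S. Aspandiiarov, R. Iasnogorodski and M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.* **24**, pp. 932–960 (1996).

[2] J. R. Blum, "Approximation methods which converge with probability one," *Ann. Math. Stat.* **25**, pp. 382–386 (1954).

[3] A. Carè, B. Cs. Csáji, B. Gerencsér, L. Gerencsér and M. Rásonyi, "On the Poisson equation of parameter-dependent Markov chains," arXiv:1906.09464 (2019).

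[4] E. Che, J. Dong and X. T. Tong, "Stochastic gradient descent with adaptive data," arXiv:2410.01195 (2024).

[5] E. K. P. Chong and P. J. Ramadge, "Optimization of queues using an infinitesimal perturbation analysis-based stochastic algorithm with general update times," *SIAM J. Control Opt.* **31**, pp. 698–732 (1993).

[6] M. C. Fu, "Convergence of a stochastic approximation algorithm for the GI/G/1 queue using infinitesimal perturbation analysis," *J. Optim. Theory Appl.* **65**, pp. 149–160 (1990).

[7] G. P. Klimov, "Time-sharing service systems I," *Theory Probab. Appl.* **19** (1974).

[8] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Applied Mathematical Sciences **26**, Springer-Verlag (1978).

[9] P. L'Ecuyer and P. W. Glynn, "Stochastic optimization by simulation: convergence proofs for the GI/G/1 queue in steady-state," *Management Science* **40**, pp. 1562–1578 (1994).

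[10] A. M. Makowski and A. Shwartz, "Analysis and adaptive control of a discrete-time single-server network with random routing," Technical Report TR 89-75r1, Systems Research Center, University of Maryland (1989, revised 1991).

[11] A. M. Makowski and A. Shwartz, "Recurrence properties of a discrete-time single-server network with random routing," EE Pub. **718**, Technion, Haifa (1989).

[12] P. Marbach and J. N. Tsitsiklis, "Simulation-based optimization of Markov reward processes," *IEEE Trans. Auto. Control* **46**, pp. 191–209 (2001).

[13] M. Metivier and P. Priouret, "Applications of a Kushner and Clark lemma to general classes of stochastic algorithms," *IEEE Trans. Info. Theory* **IT-30**, pp. 140–150 (1984).

[14] P. Nain and K. W. Ross, "Optimal priority assignment with hard constraint," *IEEE Trans. Auto. Control* **AC-31**, pp. 883–888 (1986).

[15] L. Ravner and R. I. Snitkovsky, "Stochastic approximation of symmetric Nash equilibria in queueing games," arXiv:2104.13949 (2021).

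[16] G. O. Roberts and J. S. Rosenthal, "Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms," *J. Appl. Prob.* **44**, pp. 458–475 (2007).
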